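# Optimal Newton and Tensor Methods Under Lipschitz Smoothness at Almost-Critical Points

Claude

*Autonomous unpublished manuscript*

**Abstract.** Recent Newton and tensor methods allow the Lipschitz constant of the $p$-th derivative to grow affinely with the gradient norm. We ask whether any Lipschitz condition is needed where the gradient is large. For every $p\ge2$ and every nondecreasing growth function, possibly infinite, we determine the evaluation complexity of finding an $\epsilon$-critical point, up to constant factors in the bound and in the radius on which the condition holds. One adaptive algorithm attains the upper bound, and the lower bound covers all randomized algorithms. In particular, if the Hessian satisfies a global Lipschitz bound only at points whose gradient norm is at most $\tau\ge\epsilon$, the complexity is $\Theta(\epsilon^{-3/2}+\tau^{-3})$. The classical rate therefore survives exactly when $\tau$ is at least of order $\sqrt\epsilon$, and smoothness at the $\epsilon$-critical points alone gives $\Theta(\epsilon^{-3})$. The analogous condition on the gradient gives no finite deterministic bound.

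---

A function with a globally Lipschitz $p$-th derivative can be brought to a gradient norm of at most $\epsilon$ in $\mathcal O(\epsilon^{-(p+1)/p})$ evaluations [13, 1], and this order is optimal [2]. Since the work of Zhang et al. [17] on gradient methods, much effort has gone into letting the Lipschitz constant depend on the gradient. At second order, Xie et al. [16] considered the condition
$$
\|\nabla^2f(y)-\nabla^2f(x)\|\le\big(L_0+L_1\|\nabla f(x)\|\big)\|y-x\|\quad\text{for }\|y-x\|\le\delta. \tag{0.1}
$$
Gratton, Jerad and Toint [7] gave an adaptive Newton method with complexity $\mathcal O(|\log\epsilon|\,\epsilon^{-3/2})$ under (0.1) and a bound on negative curvature. Jerad [8] extended their result to order $p$. Bounds without the logarithmic factor were obtained in [14] for $\delta=\infty$, and by Fang, Marumo and Takeda [5] under the weaker pointwise condition $\|\nabla^3f\|\le L_0+L_1\|\nabla f\|$. Upper bounds for tensor methods under power growth appear in [19].

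General growth functions have mostly been studied at first order and in pointwise form [10, 15]. There, the guarantees for superquadratic growth require an additional bound on the gradient. Liang and Luo [11] proved a matching first-order lower bound for affine growth. We know of no lower bound for $p\ge2$ that reflects the growth of the constant.

Our starting point is an asymmetry in (0.1). The constant is evaluated at $x$ only, so a point with a small gradient constrains the Hessian at nearby points with large gradients. Moreover, a function that is bounded below cannot keep a large gradient over a long distance. This suggests a question: *how much of (0.1) is needed at points where the gradient is large?*

We answer it by replacing the affine factor with an arbitrary nondecreasing function $\ell$ of the gradient norm, which may take the value $+\infty$. For $p=2$, $\delta=\infty$ and an initial optimality gap $\Delta$, the optimal number of evaluations is, up to universal constants,
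$$
1+\sup_{G\ge\epsilon}\ \min\left[\Delta\sqrt{\frac{\ell(G)}{G^3}},\ \ \frac{\Delta^2}{G^2\int_0^G dt/\ell(t)}\right].
$$
The first entry of the minimum is the classical bound at gradient level $G$. The second measures the smoothness inherited from points with smaller gradients. It remains finite when $\ell(G)=\infty$, and it is quadratic in $\Delta$.

Section 1 introduces the assumptions, the inheritance lemma and the algorithm. The upper bound is proved in Section 2 and the lower bound in Section 3. Section 4 evaluates them for particular growth functions, Section 5 explains how to compute steps, and Section 6 concludes. The appendices contain the constructions of hard functions.

**Notations.** We write $\|\cdot\|$ for the Euclidean norm and the induced tensor norms, $B(x,r)$ for a closed ball, $g(x)=\nabla f(x)$ and $[t]_+=\max(t,0)$. By convention, $1/\infty=0$ and $\inf\emptyset=\infty$. A point $x$ is $\epsilon$-critical if $\|g(x)\|\le\epsilon$. The symbol $\asymp$ denotes equality up to positive factors depending only on $p$.

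## 1 Adaptive Regularization with a Barrier under General Local Smoothness

We seek an $\epsilon$-critical point of $f:\mathbb R^n\to\mathbb R$, starting from $x_0$. Our assumptions are the following.

**AS.1** The function $f$ is of class $C^p$, where $p\ge2$.

**AS.2** We have $f(x_0)-\inf f\le\Delta$ for some $\Delta\in(0,\infty)$.

**AS.3** For some $\delta\in(0,\infty]$ and some nondecreasing $\ell:[0,\infty)\to(0,\infty]$ with $\ell(0)<\infty$,
$$
\|\nabla^pf(y)-\nabla^pf(x)\|\le\ell(\|g(x)\|)\,\|y-x\|\quad\text{whenever }0<\|y-x\|\le\delta .
$$

The inequality is void at a point $x$ where $\ell(\|g(x)\|)=\infty$. For $b,G>0$, define
$$
A_\delta(b,G)=\int_0^G\min\Big(\delta,\frac b{\ell(t)}\Big)dt,\qquad
\beta_\delta(G)=\inf\{b>0\mid A_\delta(b,G)>2\Delta\}. \tag{1.1}
$$
The function $\beta_\delta$ is nonincreasing, and
$$
\beta_\delta(G)\ \ge\ \beta_\infty(G)=\frac{2\Delta}{\int_0^Gdt/\ell(t)}\ \ge\ \frac{2\Delta\,\ell(0)}G. \tag{1.2}
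$$

Our first lemma bounds the variation of $\nabla^pf$ near any point of the initial level set, whatever its gradient. The existence argument in its proof is a smooth instance of Ekeland's principle [4], in the weighted form of [18].

> **Lemma 1.1.** Suppose that AS.1–AS.3 hold, $f(x)\le f(x_0)$ and $G>0$. Then
> $$\|\nabla^pf(x')-\nabla^pf(x)\|\le2\beta_\delta(G)\quad\text{for all }x'\in B(x,\Delta/G).$$

**Proof.** We may assume that $\beta_\delta(G)<\infty$. Fix $b>\beta_\delta(G)$ and set
$$
a(t)=\min\big(\delta,b/\ell(t)\big)-\Delta/G .
$$
This function is finite and nonincreasing, and $\int_0^Ga>\Delta$. In particular, $a(0)>0$. We claim that some $y$ satisfies
$$
\|y-x\|\le a(\|g(y)\|). \tag{1.3}
$$

Suppose not. By monotonicity, $\|y-x\|\le a(t)$ then implies $\|g(y)\|>t$. Thus $g$ does not vanish on $B(x,a(0))$, and the unit-speed curve defined by $\dot y=-g(y)/\|g(y)\|$ and $y(0)=x$ exists on $[0,a(0)]$. It satisfies $\|g(y(s))\|>t$ for $0\le s\le a(t)$. Fubini's theorem gives the contradiction
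$$
\Delta\ge f(x)-f\big(y(a(0))\big)=\int_0^{a(0)}\|g(y(s))\|\,ds\ge\int_0^G[a(t)]_+\,dt>\Delta .
$$

Now take $y$ as in (1.3). Every $x'\in B(x,\Delta/G)$ lies within distance $\min(\delta,b/\ell(\|g(y)\|))$ of $y$. This radius is positive, so $\ell(\|g(y)\|)$ is finite. Applying AS.3 at $y$ gives $\|\nabla^pf(x')-\nabla^pf(y)\|\le b$. We use this for both $x'$ and $x$, and let $b$ decrease to $\beta_\delta(G)$. $\square$

One consequence is that the negative-curvature assumption of [7] follows from the other assumptions of that paper. Let $p=2$, and move a distance $\Delta/G$ from $x$ along a leftmost eigenvector $v$ of the Hessian with $g(x)^\intercal v\le0$. Since $f$ cannot fall by more than $\Delta$,
$$
\lambda_{\min}(\nabla^2f(x))\ge-2\beta_\delta(G)-2G^2/\Delta .
$$
Under (0.1) with $\delta<\infty$, the choice $G=3\Delta/\delta$ gives the lower bound $-(2L_0\delta+6L_1\Delta+18\Delta/\delta^2)$.

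At gradient level $G$, we can therefore control $\nabla^pf$ either through AS.3 or through Lemma 1.1. The corresponding costs will be
$$
\nu_1(G)=\Delta\Big(\frac{\ell(G)}{G^{p+1}}\Big)^{1/p}
\quad\text{and}\quad
\nu_2(G)=\Delta\Big(\frac{\beta_\delta(G)}{G^{p}}\Big)^{1/(p-1)},
$$
and we set
$$
N_\delta(\epsilon)=\sup_{G\ge\epsilon}\ \min[\nu_1(G),\nu_2(G)]. \tag{1.4}
$$

> **Lemma 1.2.** (i) If $G\delta\ge3\Delta$, then $\nu_2(G)^{p-1}\le3\nu_1(G)^p$.
>
> (ii) If $\epsilon\le\ell(0)\delta^p$, then $\Delta/(\delta\epsilon)\le\max[1,N_\delta(\epsilon)]$.

**Proof.** For (i), we may assume that $\ell(G)<\infty$. With $b=3\Delta\ell(G)/G$, the integrand in (1.1) is at least $3\Delta/G$. Hence $\beta_\delta(G)\le b$, which is the claim.

For (ii), let $N_0=\Delta(\ell(0)/\epsilon^{p+1})^{1/p}$. The hypothesis says that $\Delta/(\delta\epsilon)\le N_0$. We have $\nu_1(\epsilon)\ge N_0$, and $\nu_2(\epsilon)\ge N_0^{p/(p-1)}$ by (1.2). Thus $N_\delta(\epsilon)\ge N_0$ whenever $N_0\ge1$. $\square$

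We now state the method. Let $g_k=g(x_k)$, and let $T_k(s)$ be the Taylor polynomial of degree $p$ of $s\mapsto f(x_k+s)$ at $0$.

> **Algorithm 1.1: Adaptive Regularization with a Barrier (ARB$p$)**
>
> **Step 0: Initialization.** Choose $x_0$, $\sigma_0>0$, $\epsilon>0$ and $\Gamma\in[\epsilon,\infty]$. Set $k=0$.
>
> **Step 1: Termination and scaling.** Stop if $\|g_k\|\le\epsilon$. Otherwise set
> $$\gamma_k=\min(\|g_k\|,\Gamma),\qquad r_k=1/(\sigma_k\gamma_k).$$
>
> **Step 2: Trial step.** Find $s_k$ such that $\xi_k=\|s_k\|/r_k$ and $\theta_k=\sigma_k\big(T_k(0)-T_k(s_k)\big)$ satisfy
> $$\xi_k^p\le\min(1,\theta_k),\qquad\|\nabla T_k(s_k)\|\le2p\,\gamma_k\sqrt{\theta_k}\,e^{\theta_k}. \tag{1.5}$$
>
> **Step 3: Acceptance tests.** Call the iteration successful if
> $$f(x_k)-f(x_k+s_k)\ge\frac{\theta_k}{2\sigma_k}\quad\text{and}\quad\|g(x_k+s_k)\|\le3p\,\gamma_k\sqrt{\theta_k}\,e^{\theta_k}. \tag{1.6}$$
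>
> **Step 4: Updates.** After a success, set $x_{k+1}=x_k+s_k$ and choose $\sigma_{k+1}\in[\sigma_k/2,\sigma_k]$. Otherwise set $x_{k+1}=x_k$ and $\sigma_{k+1}=2\sigma_k$. Return to Step 1 with $k+1$ in place of $k$.

Three features of the algorithm deserve comment.

1. Step 2 is always feasible and uses no further evaluation of $f$. As shown in Section 5, it suffices to minimize $T_k$ plus a logarithmic barrier.

2. The quantity $1/\sigma_k$ is a target decrease in $f$, so one value of $\sigma_k$ can serve at all gradient levels. For $p=2$, this leads to a Newton regularization proportional to $\|g_k\|^2$, compared with $\|g_k\|^{1/2}$ in [12, 6] and $\|g_k\|$ in [7]. Testing the new gradient as well as the function value follows [7, 8, 5].

3. With $\Gamma=\infty$, the method needs no knowledge of $\ell$, $\delta$ or $\Delta$. A finite $\Gamma$ only serves to remove an additive term in $\log\|g_0\|$ from the bound.

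## 2 Complexity Analysis of ARB$p$

Throughout this section, we suppose that $\|g_0\|>\epsilon$ and that
$$
M:=\max\Big[1,\ N_\delta(\epsilon),\ \frac\Delta{\delta\epsilon}\Big]<\infty,\qquad\Gamma\ge9M^2\epsilon. \tag{2.1}
$$
By (1.5) and (1.6), the values $f(x_k)$ do not increase, so Lemma 1.1 applies at every iterate. We first show that $\nabla^pf$ varies little over the step region once $\sigma_k$ is large.

> **Lemma 2.1.** Suppose that AS.1–AS.3 and (2.1) hold, and that $\sigma_k\ge2M/\Delta$. Then
> $$\|\nabla^pf(x)-\nabla^pf(x_k)\|\le\sigma_k^{p-1}\gamma_k^p=\frac{\gamma_k}{r_k^{p-1}}\quad\text{for all }x\in B(x_k,r_k).$$

**Proof.** Let $G=3M\epsilon$. Then $G\delta\ge3\Delta$ and $\min[\nu_1(G),\nu_2(G)]\le M$. Whichever entry attains this minimum, Lemma 1.2(i) gives $\nu_2(G)^{p-1}\le3M^p$. If $\Gamma$ is finite, the monotonicity of $\beta_\delta$ therefore yields
$$
\nu_2(\Gamma)^{p-1}\le(G/\Gamma)^p\,3M^p\le1 .
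$$
Since $\gamma_k\ge\epsilon$, this inequality and (1.4) leave only two cases.

In the first case, $\gamma_k=\|g_k\|$ and $\nu_1(\gamma_k)\le M$. We have $r_k\le\Delta/(2M\epsilon)\le\delta$, so AS.3 bounds the variation by
$$
\ell(\gamma_k)r_k\le\Big(\frac M\Delta\Big)^p\frac{\gamma_k^p}{\sigma_k}\le\sigma_k^{p-1}\gamma_k^p .
$$

In the second case, $\nu_2(\gamma_k)\le M$. We have $r_k\le\Delta/\gamma_k$, so Lemma 1.1 bounds the variation by
$$
2\beta_\delta(\gamma_k)\le2\Big(\frac M\Delta\Big)^{p-1}\gamma_k^p\le\sigma_k^{p-1}\gamma_k^p .\qquad\square
$$

A bound on the regularization parameter follows.

> **Lemma 2.2.** Suppose that AS.1–AS.3 and (2.1) hold. Then, for all $k$,
> $$\sigma_k\le\sigma_{\max}:=\max(\sigma_0,4M/\Delta).$$

**Proof.** Let $\sigma_k\ge2M/\Delta$. Taylor's theorem, Lemma 2.1 and (1.5) give
$$
|f(x_k+s_k)-T_k(s_k)|\le\frac{\gamma_kr_k\xi_k^p}{p!}\le\frac{\theta_k}{2\sigma_k}
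$$
and
$$
\|g(x_k+s_k)-\nabla T_k(s_k)\|\le\gamma_k\xi_k^{p-1}\le\gamma_k\xi_k^{p/2}\le\gamma_k\sqrt{\theta_k}.
$$
Here we used $\xi_k\le1$ and $p\ge2$. Both tests in (1.6) are thus passed. Hence $\sigma_k$ can only be doubled when it is below $2M/\Delta$. $\square$

It remains to count iterations. As in [12, 6, 14], we sum the logarithms of successive gradient ratios. The exponential in (1.6) is chosen so that the decrease in $f$ pays for any increase of this logarithm.

> **Theorem 2.3.** Suppose that AS.1–AS.3 and (2.1) hold. Then ARB$p$ finds an $\epsilon$-critical point after at most
> $$S=20p^2\max(\sigma_0\Delta,4M)+2\log(\gamma_0/\epsilon)+1$$
> successful iterations, and at most $2S+\log_2(\sigma_{\max}/\sigma_0)$ iterations in total. For $\sigma_0=2M/\Delta$ and $\Gamma=9M^2\epsilon$, the total is at most a universal constant times $p^2M$.

**Proof.** Suppose that the algorithm does not stop at iteration $k$. For a successful iteration $i<k$, the second test in (1.6) and the inequality $\log t\le t-1$ give
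$$
\log\frac{\gamma_{i+1}}{\gamma_i}\le\theta_i+\frac12\log(9p^2\theta_i)\le5p^2\theta_i-\frac12 .
$$
By the first test and Lemma 2.2, these $\theta_i$ sum to at most $2\sigma_{\max}\Delta$. Unsuccessful iterations leave $\gamma_i$ unchanged. If $j$ successes precede iteration $k$, we obtain
$$
\log\frac\epsilon{\gamma_0}\le\log\frac{\gamma_k}{\gamma_0}\le10p^2\sigma_{\max}\Delta-\frac j2,
$$
so that $j\le S-1$. This proves the first bound.

After $j$ successes and $j'$ failures, we have $\sigma_02^{j'-j}\le\sigma_{\max}$, which proves the second. The last assertion follows from $\gamma_0/\epsilon\le9M^2$. $\square$

## 3 A Matching Lower Bound

An *algorithm* now means any rule producing a sequence of points, each a measurable function of a random seed and of the values of $f$ and all its existing derivatives at the previous points. It may know $x_0,\ell,\delta,\Delta$ and $\epsilon$. Let $\mathcal C(\epsilon)$ be the least $k$ such that some algorithm has an $\epsilon$-critical point among its first $k$ points with probability at least $2/3$, for every $n$ and every problem satisfying AS.1–AS.3.

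The hard function must have a rapidly varying $p$-th derivative, while keeping all points with small gradients far from that variation. We start from the chain construction and random rotation of Carmon et al. [2]. We then fade the chain out along its last coordinate and append a long slope. The slope is shaped so that a point with gradient norm $t$ lies at a distance of order at least $d(t)$ from the chain, for a prescribed function $d$. Its total height is of order $\int d$, which is the integral appearing in Lemma 1.1.

> **Lemma 3.1.** There is a constant $K\ge1$, depending only on $p$, with the following property. Let $m\ge1$ be an integer, and let $d:[0,1]\to[0,\infty)$ be nonincreasing with $\int_0^1d\le m$. For large enough $n$, there is a random $C^\infty$ function $F:\mathbb R^n\to\mathbb R$ whose realizations all satisfy (a)–(c), and for which (d) holds.
>
> (a) $F(0)-\inf F\le65m$.
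>
> (b) $\|\nabla^pF(y')-\nabla^pF(y)\|\le K\min(1,\|y'-y\|)$ for all $y,y'$.
>
> (c) If $t=\|\nabla F(y)\|\le1$, then either $\nabla^pF$ is constant on $B(y,d(0))$, or
> $$d(t)<d(0)\quad\text{and}\quad d(t)\,\|\nabla^pF(y')-\nabla^pF(y)\|\le K\|y'-y\|\ \text{ for all }y'.$$
>
> (d) For any algorithm, with probability at least $1/2$, we have $\|\nabla F\|>1$ at each of its first $m$ points.

**Proof.** See Appendix A. $\square$

> **Theorem 3.2.** For every $p\ge2$, there are constants $c_p,C_p>0$ such that, for all $\ell,\delta,\Delta$ and $\epsilon$,
> $$c_p\max[1,N_{130\delta}(\epsilon)]\ \le\ \mathcal C(\epsilon)\ \le\ C_p\max\Big[1,N_\delta(\epsilon),\frac\Delta{\delta\epsilon}\Big].$$
> The term $\Delta/(\delta\epsilon)$ may be omitted if $\epsilon\le\ell(0)\delta^p$. In particular, $\mathcal C(\epsilon)\asymp1+N_\infty(\epsilon)$ when $\delta=\infty$.

**Proof.** The upper bounds follow from Theorem 2.3 and Lemma 1.2(ii).

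For the lower bound, let $c_p=1/(65\cdot130K)$ and fix $G\ge\epsilon$. In this proof, $\nu_2$ is formed with the radius $130\delta$. Since $\mathcal C(\epsilon)\ge1$, it suffices to prove that $\mathcal C(\epsilon)>m$ for every positive integer $m<c_p\min[\nu_1(G),\nu_2(G)]$. Set
$$
\varsigma=\frac\Delta{65mG},\qquad b=KG\varsigma^{1-p},\qquad d(t)=\frac1\varsigma\min\Big(\delta,\frac b{\ell(Gt)}\Big).
$$
The restriction on $m$ reads
$$
\frac1\varsigma<\frac1{130K}\min\bigg[\Big(\frac{\ell(G)}G\Big)^{1/p},\Big(\frac{\beta_{130\delta}(G)}G\Big)^{1/(p-1)}\bigg].
$$
It implies
$$
b/\varsigma\le\ell(G)\quad\text{and}\quad130b<\beta_{130\delta}(G). \tag{3.1}
$$
The second inequality gives $130A_\delta(b,G)=A_{130\delta}(130b,G)\le2\Delta$. Consequently,
$$
\int_0^1d=\frac{A_\delta(b,G)}{G\varsigma}\le m .
$$

Take $F$ from Lemma 3.1, and let $f(x)=G\varsigma F(x/\varsigma)$ and $x_0=0$. Then AS.1 holds, and (a) gives AS.2. To check AS.3, let $0<\|x'-x\|\le\delta$ and write
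$$
E=\|\nabla^pf(x')-\nabla^pf(x)\|,\qquad t=\|\nabla F(x/\varsigma)\|=\|g(x)\|/G .
$$
We may assume that $\ell(Gt)<\infty$. By (b), $E\le b\min(1,\|x'-x\|/\varsigma)$. There are three cases.

- If $t>1$, then (3.1) gives $E\le\ell(G)\|x'-x\|\le\ell(Gt)\|x'-x\|$.
- If the first alternative in (c) holds, then $E=0$ unless $\|x'-x\|>\min(\delta,b/\ell(0))$. In that event $\|x'-x\|>b/\ell(0)$, so $E\le b\le\ell(0)\|x'-x\|$.
- If the second alternative holds, then $\varsigma d(t)<\delta$, so $\varsigma d(t)=b/\ell(Gt)$. Hence $E\le b\|x'-x\|/(\varsigma d(t))=\ell(Gt)\|x'-x\|$.

Thus every realization of $f$ is admissible. By (d) and averaging, for any algorithm there is a realization on which, with probability at least $1/2$, all of the first $m$ points have gradient norm above $G\ge\epsilon$. $\square$

For $\delta=\infty$, Theorems 2.3 and 3.2 show that ARB$p$ with $\Gamma=\infty$ is optimal for all growth functions simultaneously. The price of adaptivity is additive, of order $\sigma_0\Delta+|\log(\sigma_0\Delta)|+\log(\|g_0\|/\epsilon)$.

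## 4 Particular Growth Functions

### 4.1 Smoothness at Almost-Critical Points Only

Consider
$$
\ell(t)=L\ \text{ for }t\le\tau,\qquad\ell(t)=\infty\ \text{ for }t>\tau, \tag{4.1}
$$
where $L,\tau>0$. This holds with $\delta=\infty$ and some $L$ if, for example, $\nabla^pf$ is bounded, continuous, and uniformly Lipschitz on balls of a fixed radius around the $\tau$-critical points. No modulus of continuity is required elsewhere.

> **Corollary 4.1.** Let $\ell$ be given by (4.1). If $\delta\ge3\Delta/\tau$ and $\epsilon\le L\delta^p$, and in particular if $\delta=\infty$, then
> $$\mathcal C(\epsilon)\asymp1+\Big(\frac{L\Delta^p}{\epsilon^{p+1}}\Big)^{1/p}+\Big(\frac{L\Delta^p}{\tau\max(\tau,\epsilon)^p}\Big)^{1/(p-1)}. \tag{4.2}$$
> If $\delta\le\Delta/(65\tau)$, then $\mathcal C(\epsilon)=\infty$.

**Proof.** Put $W(G)=L\Delta^p/G^{p+1}$. The following calculations apply to any radius of at least $3\Delta/\tau$. For $G\le\tau$, (1.2) gives
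$$
\nu_1(G)=W(G)^{1/p},\qquad\nu_2(G)\ge W(G)^{1/(p-1)},
$$
so that $1+\min(\nu_1,\nu_2)\asymp1+W(G)^{1/p}$. For $G>\tau$, we have $\nu_1(G)=\infty$ and $\beta_\delta(G)=2\Delta L/\tau$. Taking the supremum over $G\ge\epsilon$ and applying Theorem 3.2 gives (4.2). When $\epsilon>\tau$, the middle term of (4.2) is dominated by the other two.

If $\delta\le\Delta/(65\tau)$, then $A_{130\delta}(b,G)\le130\delta\tau\le2\Delta$ for all $b$. Both entries in the definition of $N_{130\delta}$ are then infinite for $G>\tau$. $\square$

For fixed $L$ and $\Delta$ and for $\delta=\infty$, the classical order $\epsilon^{-(p+1)/p}$ is thus retained if and only if $\tau=\Omega(\epsilon^{(p-1)/p})$. For $p=2$ and $\tau=\epsilon^a$, there are three regimes.

| Range of $a$ | Complexity as $\epsilon\to0$ |
|---|---|
| $0\le a\le1/2$ | $\Theta(\epsilon^{-3/2})$ |
| $1/2\le a\le1$ | $\Theta(\epsilon^{-3a})$ |
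| $a\ge1$ | $\Theta(\epsilon^{-2-a})$ |

At $\tau=\epsilon$, the complexity is of order $L\Delta^2\epsilon^{-3}$, the square of the classical one. The next lemma shows that the restriction $p\ge2$ is essential.

> **Lemma 4.2.** Consider AS.1–AS.3 with $p=1$, $\delta=\infty$ and $\ell$ given by (4.1). If $\epsilon\le\tau$ and $L\Delta\ge72\tau^2$, no deterministic algorithm finds an $\epsilon$-critical point in a number of evaluations that is bounded over the class.

**Proof.** See Appendix B. $\square$

### 4.2 Finite Growth Functions

Suppose that $\ell$ is finite everywhere. By Lemma 1.2(i), the nonincreasing function $\nu_2$ is eventually finite, so $N_\delta(t)<\infty$ for every $t>0$. Moreover,
$$
N_\delta(\epsilon)\le\max\big[\Delta\,\ell(t)^{1/p}\epsilon^{-(p+1)/p},\ N_\delta(t)\big].
$$
Hence ARB$p$ has complexity $\mathcal O(\epsilon^{-(p+1)/p})$ for every $\delta>0$, however fast $\ell$ grows.

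This conclusion depends on the two-point form of AS.3. The functions in Theorem 3.2 are $C^\infty$, so they also satisfy the pointwise bound $\|\nabla^{p+1}f\|\le\ell(\|g\|)$. For any $G$, choosing $\delta\le\Delta/(65G)$ makes $\beta_{130\delta}(G)$ infinite. The complexity of the pointwise class is therefore at least $c_p\sup_{G\ge\epsilon}\nu_1(G)$, which is infinite for the growth functions of the next corollary.

> **Corollary 4.3.** Let $\delta=\infty$ and $\ell(t)=L(1+(t/\tau)^\alpha)$, with $\alpha>p+1$ and $\epsilon\le\tau$. With $W(G)=L\Delta^p/G^{p+1}$,
> $$\mathcal C(\epsilon)\asymp1+W(\epsilon)^{1/p}+W(\tau)^{\frac{\alpha-1}{(p-1)\alpha+1}}.$$

**Proof.** We have $\int_0^Gdt/\ell(t)\asymp\min(G,\tau)/L$. The levels $G\le\tau$ contribute as in Corollary 4.1. For $G=\zeta\tau$ with $\zeta\ge1$,
$$
\nu_1(G)^p\asymp W(\tau)\zeta^{\alpha-p-1},\qquad\nu_2(G)^{p-1}\asymp W(\tau)\zeta^{-p}.
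$$
If $W(\tau)<1$, these levels contribute $\mathcal O(1)$. Otherwise, the increasing estimate of $\nu_1$ and the decreasing estimate of $\nu_2$ meet at $\zeta^{(p-1)\alpha+1}=W(\tau)$, where both equal $\zeta^{\alpha-1}$. $\square$

Finally, we return to the affine condition of [7, 8].

> **Corollary 4.4.** Let $\ell(t)=L_0+L_1t$ with $L_0,L_1>0$, so that
> $$\nu_1(\epsilon)\asymp\Delta\big(L_0^{1/p}\epsilon^{-(p+1)/p}+L_1^{1/p}\epsilon^{-1}\big).$$
> Then $\mathcal C(\epsilon)\le C_p\max[1,\nu_1(\epsilon),\Delta/(\delta\epsilon)]$. If $\nu_1(\epsilon)\ge\Lambda:=1+\log(1+L_1\epsilon/L_0)$, then also $\mathcal C(\epsilon)\ge c_p\nu_1(\epsilon)$.

**Proof.** The upper bound holds because $\nu_1$ is decreasing. For the lower bound,
$$
\int_0^\epsilon\frac{dt}{\ell(t)}=\frac{\log(1+L_1\epsilon/L_0)}{L_1}\le\frac{\epsilon\Lambda}{\ell(\epsilon)}.
$$
For every radius, (1.2) then gives $\nu_2(\epsilon)^{p-1}\ge2\nu_1(\epsilon)^p/\Lambda\ge\nu_1(\epsilon)^{p-1}$. $\square$

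The upper bound has neither the logarithmic factor nor the additional derivative bounds of [7, 8]. For $p=2$, this was already achieved in [5], without the term in $\delta$. Our lower bound shows that the term $\Delta\sqrt{L_1}/\epsilon$ in [5, 14] is necessary.

## 5 Step Computation

We give two ways of satisfying (1.5). The iteration index is omitted, except in $T_k$.

### 5.1 Barrier Step

> **Lemma 5.1.** The function
> $$s\mapsto T_k(s)-\frac1\sigma\log\Big(1-\frac{\|s\|^p}{r^p}\Big),\qquad\|s\|<r,$$
> has a minimizer. Every stationary point with value at most $T_k(0)$ satisfies (1.5).

**Proof.** The function tends to $+\infty$ at the boundary, so a minimizer exists. The condition on the value gives $\theta\ge-\log(1-\xi^p)\ge\xi^p$. Stationarity then gives
$$
\|\nabla T_k(s)\|=\frac{p\gamma\xi^{p-1}}{1-\xi^p}\le p\gamma\sqrt\theta\,e^\theta.\qquad\square
$$

The spare factor of two in (1.5) allows inexact minimization.

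### 5.2 Newton and Negative Curvature Steps

For $p=2$, the exact step of [7] can be used after changing its regularization. Write $H=\nabla^2f(x)$, $\mu=[-\lambda_{\min}(H)]_+$ and $\lambda=\sigma\|g\|^2$.

> **Lemma 5.2.** Let $p=2$ and $\Gamma=\infty$. If $\mu\le2\lambda$, let $s=-(H+(\mu+\lambda)I)^{-1}g$. Otherwise, let $s=rv$, where $Hv=-\mu v$, $\|v\|=1$ and $g^\intercal v\le0$. Then (1.5) holds.

**Proof.** Note that $\lambda r=\gamma$ and $\sigma\lambda r^2=1$. In the first case, $\|s\|\le\gamma/\lambda=r$ and
$$
T_k(0)-T_k(s)=\tfrac12s^\intercal\big(H+(\mu+\lambda)I\big)s+\tfrac12(\mu+\lambda)\|s\|^2\ge\lambda\|s\|^2 .
$$
Hence $\theta\ge\xi^2$, and $\|\nabla T_k(s)\|=(\mu+\lambda)\|s\|\le3\gamma\sqrt\theta$.

In the second case, $\xi=1$ and $\theta\ge\mu/(2\lambda)>1$. Therefore
$$
\|\nabla T_k(s)\|\le\gamma+\mu r\le\gamma(1+2\theta)\le2\gamma\sqrt\theta\,e^\theta.\qquad\square
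$$

## 6 Conclusions and Perspectives

For $p\ge2$, a Lipschitz condition at the almost-critical points is enough for a global complexity bound, provided that its radius is large enough. Formula (1.4) describes the optimal cost for every growth function, and one adaptive method attains it up to additive terms.

The characterization is complete up to constants for $\delta=\infty$. For finite $\delta$, the two bounds use radii that differ by a factor of 130, and the term $\Delta/(\delta\epsilon)$ need not be sharp when $\epsilon>\ell(0)\delta^p$. The lower bounds require large dimension, and the algorithm has not been tested numerically. Second-order critical points and inexact derivatives are natural next questions.

## A Proof of Lemma 3.1

Fix a nonincreasing $C^\infty$ function $\phi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Below, $C$ denotes constants depending only on $p$ and this fixed choice.

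**The chain.** Let $\Psi(t)=1-\phi(2t)$ and $\Phi(t)=2\pi+4\arctan t$. Both are nonnegative and nondecreasing. We have $\Psi=0$ on $(-\infty,1/2]$, $\Psi=1$ on $[1,\infty)$, $\Phi<13$ everywhere, and $\Phi'>2$ on $(-1,1)$. For $v\in\mathbb R^m$, put $v_0=1$ and define, after [2],
$$
P_k(v)=13m+\sum_{i=1}^k\big[\Psi(-v_{i-1})\Phi(-v_i)-\Psi(v_{i-1})\Phi(v_i)\big],\qquad P=P_m .
$$
Then $0\le P\le26m$ and $P(0)\le13m$. Each bracket is nonincreasing in both of its variables. It follows that
$$
\partial_jP\le0\ \text{ for all }j,\qquad\partial_jP(v)<-2\ \text{ if }|v_{j-1}|\ge1>|v_j|. \tag{A.1}
$$

Each bracket has bounded derivatives and involves only two consecutive coordinates, so $\|\nabla P\|\le C\sqrt m$. For a unit vector $a$, with $a_0=0$, and $2\le j\le p+1$,
$$
|\nabla^jP(v)[a]^j|\le C\sum_i(|a_{i-1}|+|a_i|)^j\le C .
$$
The norm of a symmetric tensor is attained on equal arguments (see, e.g., [3]). Hence $\|\nabla^jP\|\le C$ for these $j$.

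**The slope.** Set
$$
\bar d=\max(d,4m),\qquad D=\bar d(0),\qquad\kappa=\frac{4m}{D^2},\qquad w(z)=\int_0^1\phi\Big(\frac z{\bar d(t)}\Big)dt .
$$
We have $\kappa D\le1$ and $\kappa\le1/4$. The function $w$ takes values in $[0,1]$, equals $1$ for $z\le4m$, and vanishes for $z\ge2D$. Moreover,
$$
\int_0^\infty w\le2\int_0^1\bar d\le10m,\qquad w(z)\ge t\ \text{ if }z\le\bar d(t). \tag{A.2}
$$
A derivative $\phi^{(j)}(z/\bar d(t))$ can be nonzero only if $\bar d(t)\ge z/2$. Therefore
$$
|w^{(j)}(z)|\le Cz^{-j}\quad\text{for }z>0\text{ and }1\le j\le p. \tag{A.3}
$$
Define the smooth functions
$$
h(z)=-\int_0^z\Psi(|\zeta|)\big(2w(\zeta)+4\kappa D\big)d\zeta,\qquad
Q(v)=\phi(v_m/m)P(v)+h(v_m).
$$
Then $-6\le h'\le0$, and $h=0$ on $[-1/2,1/2]$.

Let $U=(u_1,\dots,u_m)$ be uniformly distributed among the $n\times m$ matrices with orthonormal columns. For a radius $R\ge4D$ to be fixed below, set
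$$
F(y)=\frac\kappa2\|y\|^2+\phi\Big(\frac{\|y\|}R\Big)Q(U^\intercal y).
$$

**Proof of (a).** By (A.2), $Q(v)\ge h(v_m)\ge-20m-4\kappa D|v_m|$. Hence
$$
F(y)\ge\frac\kappa2\|y\|^2-4\kappa D\|y\|-20m\ge-8\kappa D^2-20m=-52m,
$$
while $F(0)\le13m$.

**Proof of (b).** The $i$-th derivative of $\phi(v_m/m)$ is bounded by $Cm^{-i}$. Leibniz's rule, the bounds on $P$ and (A.3) give
$$
|Q(v)|\le26m+6\|v\|,\qquad\|\nabla Q\|\le C\sqrt m,\qquad\|\nabla^jQ\|\le C\quad(2\le j\le p+1).
$$
The $i$-th derivative of $\phi(\|y\|/R)$ is bounded by $CR^{-i}$. It is supported in $B(0,2R)$, where $|Q(U^\intercal y)|\le38R$. A second use of Leibniz's rule gives, with constants independent of $R$,
$$
\|\nabla F(y)-\kappa y\|\le C\sqrt m,\qquad\|\nabla^pF\|\le C,\qquad\|\nabla^{p+1}F\|\le C.
$$
The last two bounds prove (b). Using the first, we now fix $R$ so large that
$$
\|\nabla F(y)\|>1\quad\text{whenever }\|y\|\ge R/2. \tag{A.4}
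$$

**Proof of (c).** Suppose that $t=\|\nabla F(y)\|\le1$, and write $v=U^\intercal y$ and $z=v_m$. By (A.4), $\|y\|<R/2$, so
$$
u_j^\intercal\nabla F(y)=\kappa v_j+\partial_jQ(v).
$$
All three terms in
$$
\partial_mQ(v)=m^{-1}\phi'(z/m)P(v)+\phi(z/m)\partial_mP(v)+h'(z)
$$
are nonpositive.

If $|z|<1$, let $j$ be the first index with $|v_j|<1$. Then $\phi(z/m)=1$, and (A.1) gives $u_j^\intercal\nabla F(y)<1/4-2$, a contradiction. Hence $|z|\ge1$, and
$$
t\ge-u_m^\intercal\nabla F(y)\ge2w(z)+\kappa(4D-z). \tag{A.5}
$$
The right-hand side is at least $2$ when $z\le4m$. We have therefore shown that
$$
\|\nabla F(y)\|\le1\ \Longrightarrow\ \|y\|<R/2\ \text{ and }\ u_m^\intercal y>4m. \tag{A.6}
$$

On the set $\Omega=\{y'\mid\|y'\|\le R,\ u_m^\intercal y'\ge2m\}$, we have
$$
F(y')=\frac\kappa2\|y'\|^2+h(u_m^\intercal y'),\qquad\text{with }h'=-2w-4\kappa D.
$$

If $z\ge3D$, then $B(y,D)\subset\Omega$, and $w(u_m^\intercal y')=0$ throughout this ball. Thus $F$ is quadratic there. Since $D\ge d(0)$, the first alternative in (c) holds.

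If $z<3D$, then (A.5) gives $t>2w(z)+4m/D$. Since $t\le1$, we have $D>4m$, and so $D=d(0)$. Monotonicity of $d$ gives $t\,d(t)\le m$, whence $d(t)<D/4<d(0)$. We also have $w(z)<t$, so (A.2) gives $z>\bar d(t)\ge d(t)$.

In this second case, the ball $B(y,z/2)$ lies in $\Omega$. On this ball, (A.3) yields
$$
\|\nabla^{p+1}F(y')\|=2|w^{(p)}(u_m^\intercal y')|\le C/z.
$$
For $y'$ outside the ball, we use $\|\nabla^pF\|\le C$ and $\|y'-y\|>z/2$. In both situations,
$$
\|\nabla^pF(y')-\nabla^pF(y)\|\le\frac Cz\|y'-y\| .
$$
Since $d(t)<z$, the second alternative in (c) holds.

**Proof of (d).** The function
$$
F_k(y)=\frac\kappa2\|y\|^2+\phi(\|y\|/R)P_k(U^\intercal y)
$$
depends only on $u_1,\dots,u_k$. It agrees with $F$ in a neighbourhood of any $y$ such that
$$
\|y\|>2R\qquad\text{or}\qquad|u_j^\intercal y|<\tfrac12\ \text{ for all }k\le j\le m. \tag{A.7}
$$
By (A.6), we also have $\|\nabla F(y)\|>1$ at such a point.

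Run the algorithm while answering its $k$-th request with the value and derivatives of $F_k$. Its $k$-th point $y_k$ then depends only on the seed and on $u_1,\dots,u_{k-1}$. Conditionally on these, each $u_j$ with $j\ge k$ is uniform on the unit sphere of a subspace of dimension greater than $n-m$. Chebyshev's inequality gives
$$
\mathbb P\big(\|y_k\|\le2R\ \text{ and }\ |u_j^\intercal y_k|\ge\tfrac12\big)\le\frac{16R^2}{n-m}.
$$
Take $n\ge m+32m^2R^2$. By a union bound, with probability at least $1/2$, each $y_k$ with $k\le m$ satisfies (A.7). On this event, induction on $k$ shows that the run coincides with the run on $F$. This proves (d). $\square$

## B Proof of Lemma 4.2

We adapt the resisting-oracle idea of [9]. Fix $k$, and let $n=k+2$ and $x_0=0$. Answer the first $k$ requests with value $0$, gradient $4\tau e_1$ and vanishing higher derivatives, where $e_1$ is the first coordinate vector. Let $X$ consist of these points and the origin. Choose a unit vector $v$ orthogonal to $e_1$ and to $X$.

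Set $a=\Delta/(6\tau)$, and define $h$ by $h(0)=0$ and $h'(z)=\min(1,[2+z/a]_+)$. Choose $\rho\le a/2$ so that the balls $B(x,\rho)$, $x\in X$, are disjoint. Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ near $0$, zero on $[\rho,\infty)$, and such that $|r\chi'(r)|\le1/4$. A slowly varying function of $\log r$ has these properties. Define
$$
f(y)=4\tau\Big[h(v^\intercal y)+\sum_{x\in X}\chi(\|y-x\|)\,(e_1-v)^\intercal(y-x)\Big].
$$

On $B(x,\rho)$, we have $f(y)=4\tau\big((1-\chi)v+\chi e_1\big)^\intercal(y-x)$. Thus $f$ is consistent with all the answers. On these balls, $f\ge-4\tau\rho$ and
$$
\|g\|\ge4\tau\big(1/\sqrt2-\sqrt2/4\big)>\tau .
$$
Since $\inf h=-3a/2$, it follows that $f(0)-\inf f=\Delta$.

If $\|g(y)\|\le\tau$, then $y$ lies outside the balls and $v^\intercal y\le-7a/4$. Its distance from the balls is therefore at least $a$. The gradient of the sum in the definition of $f$ has norm below $2$ and vanishes outside the balls, while $h'$ is $(1/a)$-Lipschitz. Hence, for every $y'$,
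$$
\|g(y')-g(y)\|\le\frac{12\tau}a\|y'-y\|=\frac{72\tau^2}\Delta\|y'-y\|\le L\|y'-y\| .
$$
The function $f$ is thus admissible, and none of the first $k$ points is $\epsilon$-critical. Since $k$ was arbitrary, the lemma follows. $\square$
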